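# A short proof of the oracle property in robust subgroup analysis under a two-sided curvature condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Feng, Li and Wu proposed an M-estimator with concave fusion and sparsity penalties for finding subgroups in high-dimensional data. Their main theorem asserts that the oracle estimate is a local minimizer of the penalized objective with probability tending to one. We give a short proof for convex, possibly nonsmooth losses with sub-Gaussian scores and a bounded, well-conditioned design. It needs concentration of the loss only at fixed points, and uses no covering, symmetrization or expansion of the score. It covers all the original rates and allows a smaller sparsity tuning parameter. We assume that the mean score is bounded above and below by linear functions near zero. This replaces a continuity assumption under which, as worded in the preprint version, the assertion is false. Two counterexamples show that neither bound can simply be omitted.

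**KEYWORDS:** convexity, M-estimation, oracle property, penalized fusion, subgroup analysis

## 1 | INTRODUCTION

Patients with the same cancer can respond very differently even after their measured characteristics are taken into account. One way to uncover such differences is to give each patient an intercept and to fuse the intercepts with a concave penalty. The usual guarantee for this approach is an oracle property: the fit that uses the true subgroups is, with high probability, a local minimizer of the penalized objective.

Ma and Huang established this property for least squares,[1] and Zhang et al for median regression.[2] Cheng et al considered general convex losses together with high-dimensional variable selection,[3] following a preprint by Cheng and Feng.[4] More recently, Xu et al treated censored responses, with a smooth loss and no variable selection.[5]

The hard step is to bound the scores of the inactive covariates at the oracle estimate. That estimate is random, and the score may be discontinuous. The closest arguments are those for quantile regression by Wang et al, Fan et al, and Sherwood and Wang.[6-8] They obtain a rate for the oracle estimate, count the interpolated observations, and decompose the score. They then control a remainder uniformly over a ball of parameters and over all inactive covariates. Tan et al smooth the loss, which changes the estimator.[9]

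In this article, we prove Theorem 1 of Cheng et al,[3] with one assumption corrected, by working with values of the loss. First, the subgradient inequality bounds each inactive score in terms of the loss at two *nonrandom* points and the minimum loss of the oracle model. This minimum is the same number for every covariate, so no uniform analysis of the score is needed. Second, a comparison of volumes bounds the minimum and locates the oracle estimate in one step. Hoeffding's inequality is the only concentration result used. The correction is that a continuity assumption on the mean score is replaced by two-sided linear bounds, and Section 4 shows that a correction is unavoidable.

Several ingredients have earlier sources. The final check of local optimality is standard,[6,7] and its treatment of the fusion term comes from Ma and Huang.[1] In fixed dimension, Pollard and Niemiro used convexity to pass from pointwise control of a criterion to control of its minimizer or gradient.[10,11] Van de Geer used convexity to localize estimators in high dimension.[12] The volume step is in the spirit of Sierpiński's argument for measurable midpoint convex functions.[13] We have not seen these devices combined to prove an oracle property.

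## 2 | METHODS

The model is

$$y_i=\mu_i^0+x_i^T\beta^0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $n\times p$ design $X$ is fixed, with rows $x_i^T$ and columns $X_j$. The loss $\rho:\mathbb R\to\mathbb R$ is convex, and $\psi$ is its derivative, with any fixed choice of subgradient at a kink. In particular, $\psi$ is nondecreasing. The errors are independent, need not be identically distributed, and satisfy $\mathrm E\psi(\varepsilon_i)=0$.

The objective of Cheng et al is[3]

$$Q(\mu,\beta)=\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-x_i^T\beta)+\sum_{i<j}P_{\lambda_1}(|\mu_i-\mu_j|)+\sum_{j=1}^pP_{\lambda_2}(|\beta_j|), \tag{2}$$

where $P_\lambda$ is the SCAD or MCP penalty with a fixed concavity parameter $\gamma$.[14,15] Thus $P_\lambda(0)=0$, and for $x>0$,

$$P_\lambda'(x)=\min\Big\{\lambda,\frac{(\gamma\lambda-x)_+}{\gamma-1}\Big\}\quad(\text{SCAD},\ \gamma>2),\qquad P_\lambda'(x)=\Big(\lambda-\frac x\gamma\Big)_+\quad(\text{MCP},\ \gamma>1).$$

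Both penalties satisfy

$$\lim_{x\downarrow0}P_\lambda(x)/x=\lambda,\qquad P_\lambda\text{ is constant on }[\gamma\lambda,\infty). \tag{3}$$

## 3 | ASYMPTOTIC PROPERTIES

Let $G_1,\dots,G_{K_0}$ be the true subgroups, with $\mu_i^0=\alpha_k^0$ for $i\in G_k$, and put $g=\min_k|G_k|$. Let $A$ be the support of $\beta^0$, let $I$ be its complement, and put $q=|A|$ and $d=K_0+q$. The $n\times d$ matrix $W$, with rows $w_i^T$, has as columns the subgroup indicators and the $X_j$ with $j\in A$. Write $\theta=(\alpha,\beta_A)$, with true value $\theta^0$, and let $\|\cdot\|$ be the Euclidean norm.

An *oracle estimate* $(\tilde\mu,\tilde\beta)$ is obtained from any minimizer $\tilde\theta=(\tilde\alpha,\tilde\beta_A)$ of $\sum_i\rho(y_i-w_i^T\theta)$ by setting $\tilde\mu_i=\tilde\alpha_k$ on $G_k$ and $\tilde\beta_I=0$.

Cheng et al place their assumptions and proof in Supporting Information that was not available to us.[3] We take the assumptions from the preprint,[4] whose Theorem 2 has the same assumption labels, rate conditions and conclusion. Constants do not depend on $i$ or $n$.

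- **(A1)** $|x_{ij}|\le M_1$, and the eigenvalues of $W^TW/n$ lie in $[C_1,C_2]$ with $C_1>0$.
- **(A2)** $\max(K_0,q)=O(n^{c_1})$ with $0\le c_1<1/3$.
- **(A3)** $n^{(1-c_2)/2}b_n\ge M_3>0$ with $2c_1<c_2\le1$. Here $b_n$ is the smallest of the numbers $|\alpha_k^0-\alpha_l^0|$, $k\ne l$, and $|\beta_j^0|$, $j\in A$.
- **(A4)** For some $c_3,c_4>0$, $\mathrm P(|\psi(\varepsilon_i+\Delta)|>x)\le2e^{-c_4x^2}$ whenever $|\Delta|\le c_3$ and $x>0$.
- **(A5)** The mean and variance of $\psi(\varepsilon_i+\Delta)$ are continuous in $\Delta$, uniformly over $i$.

The preprint presents (A5) as a generalization of a condition of Wang et al, which bounds the error densities away from zero and infinity near the origin.[6] Continuity retains neither bound, and Section 4 shows that it is insufficient. We use the direct analogue of that condition for a general loss.

- **(A5′)** For some $0<\kappa_1\le\kappa_2$, $\ \kappa_1|\Delta|\le|\mathrm E\psi(\varepsilon_i+\Delta)|\le\kappa_2|\Delta|$ whenever $|\Delta|\le c_3$.

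Using the same $c_3$ in (A4) and (A5′) costs nothing, since it can be decreased. For the $L_2$ loss, (A5′) holds automatically. For the $L_1$ loss, it follows from the density condition just described. For the Huber loss with threshold $\xi$, it holds if $\mathrm P(|\varepsilon_i|\le\xi-c_3)$ is bounded away from zero. Continuity of the variance is not needed.

**Theorem 1.** *Suppose that (A1)–(A4) and (A5′) hold, and that*

$$\begin{gathered}\max(\lambda_1,\lambda_2)=o(n^{-(1-c_2)/2}),\qquad \sqrt{qd}=o(\sqrt n\lambda_2),\qquad d\log n=o(n\lambda_2),\\ n\lambda_2^2\to\infty,\qquad\log p=o(n\lambda_2^2),\qquad\sqrt{\log n}=o(n\lambda_1g).\end{gathered} \tag{4}$$

*Then, with probability tending to one, an oracle estimate exists and every oracle estimate is a local minimizer of (2), for either SCAD or MCP. This remains true if (A2), (A3) and (4) are replaced by the weaker conditions*

$$\begin{gathered}d=o(\sqrt n),\qquad\lambda_2=O(1),\qquad b_n\ge(\gamma+1)\max(\lambda_1,\lambda_2)\ \text{ for large }n,\\ d+\log p=o(n\lambda_2^2),\qquad\sqrt{\log n}=o(n\lambda_1g).\end{gathered} \tag{5}$$

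The proof is in Appendix A. Conditions (4) are exactly those of Cheng et al.[3] Under (5), $n\lambda_2^2$ has to dominate $d$ in place of $qd$, and $q$ may grow at any rate $o(\sqrt n)$. The oracle estimate need not be unique, and the design need not be in general position.

## 4 | COUNTEREXAMPLES

Assumption (A5) cannot take the place of (A5′), even if one of the two bounds is added to it.

**Proposition 1.** *For the $L_1$ loss and either penalty, there are sequences of models satisfying (A1)–(A5) and (4) of each of the following kinds.*

*(a) The upper bound in (A5′) holds, and with probability at least $1/4-o(1)$ no oracle estimate is a local minimizer of (2).*

*(b) The lower bound in (A5′) holds, and with probability tending to one no oracle estimate is a local minimizer of (2).*

The constructions are in Appendix B. In (a), the errors have no mass near zero, and the estimated centers of two different subgroups can nearly coincide. In (b), some error densities are unbounded at zero, and a tiny estimation error produces a large inactive score.

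## 5 | DISCUSSION

Under the assumptions of Theorem 1, the oracle property follows from convexity and a tail bound for the loss at a fixed point. The proof never compares the score at the estimate with the score at the truth. For this reason the $L_1$, $L_2$ and Huber losses need no separate treatment, and any penalty that vanishes at zero and satisfies (3) is covered.

Like the original statement, the result concerns local minimizers. It does not show that the oracle estimate is a global minimizer or that a given algorithm finds it.

## APPENDIX A: PROOF OF THEOREM 1

Let $V$ be the column space of $W$, which has dimension $d$, and define the convex function

$$F(u)=\sum_{i=1}^n\{\rho(\varepsilon_i+u_i)-\rho(\varepsilon_i)\},\qquad u\in\mathbb R^n.$$

Oracle estimates correspond to minimizers $\tilde u$ of $F$ on $V$ through $\tilde u=W(\theta^0-\tilde\theta)$. Put $B_i=\max\{|\psi(\varepsilon_i-c_3)|,|\psi(\varepsilon_i+c_3)|\}$. By (A4), $\mathrm P(B_i>x)\le4e^{-c_4x^2}$.

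### A.1 | The loss at a fixed point

We use Hoeffding's inequality in the following form (Theorem 2.6.3 and Lemma 2.6.8 of Vershynin[16]). If $Z_1,\dots,Z_n$ are independent and $\mathrm P(|Z_i|>x)\le4e^{-c_4x^2}$ for all $x>0$, then

$$\mathrm P\Big(\Big|\sum_iu_i(Z_i-\mathrm EZ_i)\Big|>t\|u\|\Big)\le2e^{-at^2}\qquad(u\in\mathbb R^n,\ t>0),$$

where $a>0$ depends only on $c_4$.

Call a point $u$ *$t$-regular* if

$$\tfrac12\kappa_1\|u\|^2-t\|u\|\le F(u)\le\tfrac12\kappa_2\|u\|^2+t\|u\|.$$

With $\kappa=1+\kappa_2/2$, a $t$-regular point of norm at most $t$ has $F(u)\le\kappa t^2$.

Fix $u$ with $\|u\|_\infty\le c_3$. Then $F(u)=\sum_iu_iZ_i$, where $Z_i=\int_0^1\psi(\varepsilon_i+\tau u_i)\,d\tau$ satisfies $|Z_i|\le B_i$. By monotonicity, $\mathrm E\psi(\varepsilon_i+\Delta)$ has the sign of $\Delta$, so (A5′) places $\mathrm EF(u)$ between $\kappa_1\|u\|^2/2$ and $\kappa_2\|u\|^2/2$. Hence

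$$\mathrm P(u\text{ is not }t\text{-regular})\le2e^{-at^2}. \tag{6}$$

### A.2 | The oracle fit

Let $\mathcal B(r)=\{u\in V:\|u\|\le r\}$. Fix a constant $L\ge1$ such that $\kappa_1x^2/4-x-\kappa>0$ for all $x\ge L-1$.

**Lemma 1.** *Assume (A4) and (A5′), and let $t>0$ be such that $\|u\|_\infty\le c_3$ on $\mathcal B(Lt)$. With probability at least $1-4(2L)^de^{-at^2}$, $F$ attains its minimum on $V$, and every minimizer satisfies*

$$\|\tilde u\|<Lt,\qquad F(\tilde u)\ge-(L+1+\kappa)t^2.$$

*Proof.* Let $N$ be the set of points of $\mathcal B(Lt)$ that are not $t$-regular, and let vol denote Lebesgue measure on $V$. By (6) and Fubini's theorem, $\mathrm E\operatorname{vol}N\le2e^{-at^2}L^d\operatorname{vol}\mathcal B(t)$. By Markov's inequality, with the stated probability,

$$\operatorname{vol}N<2^{-d-1}\operatorname{vol}\mathcal B(t).$$

On this event, take any $u\in\mathcal B(Lt)$. The sets $N$ and $2N-u$ have total volume $(1+2^d)\operatorname{vol}N$, so they do not cover $\mathcal B(t)$. Choose $z\in\mathcal B(t)$ outside both. Then $z$ and $(u+z)/2$ lie in $\mathcal B(Lt)\setminus N$ and are $t$-regular. With $x=\|u+z\|/t$, convexity gives

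$$F(u)\ge2F\Big(\frac{u+z}2\Big)-F(z)\ge\Big(\frac{\kappa_1x^2}4-x-\kappa\Big)t^2.$$

Since $x\le L+1$, we have $F\ge-(L+1+\kappa)t^2$ throughout $\mathcal B(Lt)$. If $\|u\|=Lt$, then $x\ge L-1$, so $F(u)>0=F(0)$. By convexity, $F$ is also positive on $V\setminus\mathcal B(Lt)$. Its minimum on $V$ is therefore attained, and only in the interior of the ball. ∎

### A.3 | Local optimality

Let $\tilde u$ minimize $F$ on $V$. The directional derivative $F'(\tilde u;\cdot)$ is sublinear, and it is nonnegative on $V$. By the Hahn–Banach theorem, the zero functional on $V$ extends to a linear functional on $\mathbb R^n$ lying below it. In other words, $F$ has a subgradient $v$ at $\tilde u$ with $v\perp V$. As $v^T\tilde u=0$, the subgradient inequality reads

$$v^Tu\le F(u)-F(\tilde u)\qquad\text{for all }u\in\mathbb R^n. \tag{7}$$

**Lemma 2.** *The oracle estimate corresponding to $\tilde u$ is a local minimizer of (2) if*

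*(i) $|\tilde\alpha_k-\tilde\alpha_l|>\gamma\lambda_1$ for $k\ne l$, and $|\tilde\beta_j|>\gamma\lambda_2$ for $j\in A$;*

*(ii) $2\|v\|_\infty<n\lambda_1g$;*

*(iii) $|v^TX_j|<n\lambda_2$ for $j\in I$.*

*Proof.* Add a small perturbation $(h,\delta)$ to $(\tilde\mu,\tilde\beta)$. By (i) and (3), the penalties between subgroups and on active coefficients do not change. By (7) at $u=\tilde u-h-X\delta$, the loss term changes by at least $-v^T(h+X\delta)/n$.

Because $v\perp V$, we have $v^TX_j=0$ for $j\in A$, and $v$ sums to zero on each subgroup. The latter gives

$$\sum_{i\in G_k}v_ih_i=\frac1{|G_k|}\sum_{i<j,\ i,j\in G_k}(v_i-v_j)(h_i-h_j).$$

The change in $Q$ is thus at least

$$\sum_k\sum_{i<j,\ i,j\in G_k}\Big\{P_{\lambda_1}(|h_i-h_j|)-\frac{2\|v\|_\infty}{ng}|h_i-h_j|\Big\}+\sum_{j\in I}\Big\{P_{\lambda_2}(|\delta_j|)-\frac{|v^TX_j|}n|\delta_j|\Big\}.$$

By (ii), (iii) and (3), every term is nonnegative when $(h,\delta)$ is small enough. ∎

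### A.4 | Completion of the proof

We first check that the original conditions imply (5). Assumption (A2) gives $d=o(\sqrt n)$. Assumption (A3) and the first condition in (4) give $\lambda_2\to0$ and $\max(\lambda_1,\lambda_2)=o(b_n)$. Each $|G_k|/n$ is a diagonal entry of $W^TW/n$ and so is at least $C_1$. Hence $K_0\le1/C_1$ and $d\le1/C_1+qd=o(n\lambda_2^2)$. The remaining conditions appear in (4).

Now assume (5). Choose $s=s_n>0$ with $d+\log p=o(s^2)$ and $s=o(\sqrt n\lambda_2)$, and put $t=\min(s,n^{1/4})$. Then $d=o(t^2)$. By (A1), uniformly over $u=W\theta\in\mathcal B(Lt)$,

$$\|\theta\|\le\frac{Lt}{\sqrt{C_1n}}=o(\lambda_2),\qquad\|u\|_\infty\le\sqrt{1+qM_1^2}\,\|\theta\|=O(\sqrt d\,n^{-1/4})=o(1). \tag{8}$$

Define the nonrandom points $u^{(j)}=sX_j/(M_1\sqrt n)$. They satisfy $\|u^{(j)}\|\le s$ and $\|u^{(j)}\|_\infty\le s/\sqrt n=o(1)$. For large $n$, Lemma 1, (6) and a union bound show that, outside an event of probability at most

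$$4(2L)^de^{-at^2}+4pe^{-as^2}+4/n\to0,$$

the conclusion of Lemma 1 holds, all $2p$ points $\pm u^{(j)}$ are $s$-regular, and $\max_iB_i\le\sqrt{2\log n/c_4}$. Take any oracle estimate, with $v$ as in (7). We verify the conditions of Lemma 2 for large $n$.

(i) By Lemma 1 and (8), $\|\tilde\theta-\theta^0\|=o(\lambda_2)$. This suffices because $b_n\ge(\gamma+1)\max(\lambda_1,\lambda_2)$.

(ii) Each $v_i$ is a subgradient of $\rho$ at $\varepsilon_i+\tilde u_i$, and $|\tilde u_i|<c_3$ by (8). By monotonicity of subgradients, $|v_i|\le B_i\le\sqrt{2\log n/c_4}=o(n\lambda_1g)$.

(iii) Apply (7) at $u=\pm u^{(j)}$. Since $t\le s$,

$$\frac{s}{M_1\sqrt n}|v^TX_j|\le\max_\pm F(\pm u^{(j)})-F(\tilde u)\le(L+1+2\kappa)s^2.$$

Hence $\max_j|v^TX_j|\le M_1(L+1+2\kappa)s\sqrt n=o(n\lambda_2)$.

Lemma 2 now gives the theorem. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

Let $n=3m$ with $m$ odd, and split the subjects into blocks $J_1,J_2,J_3$ of size $m$. Take $\rho(x)=|x|$, $\psi=\operatorname{sign}$, $A=\{1\}$, $\beta_1^0=1$ and $\lambda_1=\lambda_2=n^{-1/4}$.

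In both constructions, $p$, $K_0$ and $b_n$ are constant, the covariates are bounded, and $W^TW/n$ has a positive definite limit. Thus (A1)–(A4) and (4) hold with $c_1=0$ and $c_2=c_3=1$. The errors are symmetric and continuous, so

$$\mathrm E\psi(\varepsilon_i+\Delta)=\operatorname{sign}(\Delta)\,\mathrm P(|\varepsilon_i|\le|\Delta|),$$

and the variance is one minus the square of this mean. At most two fixed error laws occur, so (A5) holds.

**(a)** Let $G_1=J_1$, $G_2=J_2\cup J_3$ and $\alpha^0=(0,2)$. Take $p=1$, with $X_1$ the indicator of $J_3$. Let the errors be uniform on $[-2,-1]\cup[1,2]$. The mean score vanishes for $|\Delta|\le1$, so the upper bound in (A5′) holds.

The oracle fits a separate median to each block. It is therefore unique, with $\tilde\alpha_1=e_1$ and $\tilde\alpha_2=2+e_2$, where $e_k$ is the median error in $J_k$. The $e_k$ are independent and symmetric, and $|e_k|>1$ almost surely. Chebyshev's inequality for binomial counts gives $|e_k|-1=O_p(n^{-1/2})$. The event $e_1>0>e_2$ has probability $1/4$, so with probability at least $1/4-o(1)$,

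$$0<\tilde\alpha_1-\tilde\alpha_2<\lambda_1/2.$$

Both penalties have slope at least $\lambda_1/2$ on $(0,\lambda_1/2)$. Lowering all intercepts in $G_1$ by a small $\eta>0$ then reduces the fusion penalty by at least $m^2\lambda_1\eta$, and raises the loss by at most $\eta/3$. For large $n$, $Q$ decreases.

**(b)** Let $K_0=1$ and $p=2$, and let $x_i^T$ equal $(0,0)$ on $J_1$, $(1/n,1)$ on $J_2$ and $(1,0)$ on $J_3$. For $0\le x\le1$, let $\mathrm P(|\varepsilon_i|\le x)$ equal $x^{1/10}$ on $J_1\cup J_2$ and $x$ on $J_3$. The lower bound in (A5′) holds with $\kappa_1=1$.

Suppose that some oracle estimate is a local minimizer. Let $r_k$ be the common value of $w_i^T(\tilde\theta-\theta^0)$ on $J_k$, so that $r_3=r_1+n(r_2-r_1)$. Put $S_k(r)=\sum_{i\in J_k}\operatorname{sign}(\varepsilon_i-r)$. Almost surely, at most one residual in each block is zero. The one-sided derivatives of the oracle loss in $\alpha_1$ and $\beta_1$, and of $Q$ in $\beta_2$, therefore give

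$$\Big|\sum_{k=1}^3S_k(r_k)\Big|\le3,\qquad\Big|\frac{S_2(r_2)}n+S_3(r_3)\Big|\le2,\qquad|S_2(r_2)|\le n^{3/4}+1.$$

It follows that $|S_3(r_3)|\le3$ and $|S_k(r_k)|\le n^{3/4}+7$ for $k=1,2$.

For $k=1,2$, the variables $S_k(\pm n^{-2})$ have means $\mp n^{4/5}/3$ and variances at most $m$. Chebyshev's inequality and the monotonicity of $S_k$ force $|r_1|,|r_2|\le n^{-2}$, outside an event of probability $o(1)$. Then $|r_3|\le3/n$, and so

$$|S_3(0)|\le3+2\,\#\{i\in J_3:|\varepsilon_i|\le3/n\}.$$

The count on the right has mean one, whereas $|S_3(0)|\to\infty$ in probability by the central limit theorem. The probability of this inequality tends to zero, which proves (b). ∎
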